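# A Short Proof of Ibaraki's Theorem on Tighter Bounds in Branch-and-Bound Algorithms with Consistent Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two branch-and-bound algorithms with the same finite branching structure, dominance relation and heuristic search function. Ibaraki showed that, if the dominance relation is consistent with the lower bounding function, tightening the lower or the upper bounds cannot increase the number of decomposed partial problems. This holds both for the total number and for the number decomposed before the final answer is stored. We prove both statements by one short argument, whether one or all optimal solutions are sought, assuming consistency only with the tighter lower bounding function. The argument restricts the two algorithms to a level set of that function, on which they behave identically. We also shorten the proof of the companion result for best-bound search when all optimal solutions are sought.

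## 1. Introduction

A branch-and-bound algorithm discards a partial problem when it has been solved, when its lower bound compares unfavourably with the incumbent value, or when a problem already generated dominates it. These tests can interfere. A tighter bound may remove a subtree containing a useful dominating problem, and the total work may then grow.

Ibaraki [4] gave such examples. His main result is that they cannot occur under a fixed heuristic search function if dominance is *consistent* with the lower bounds. This is Theorem 3.3 of [4] for lower bounds and Theorem 5.4 for upper bounds. As recorded in [4], Kohler and Steiglitz [5, 6] had obtained similar results in a narrower model.

The only proofs in this generality that we know are those of [4]. They align the two complete sequences of selected nodes by an induction that also compares active sets and incumbent values. The inductive step distinguishes the reasons for which a node is terminated, and traces each node missing from one computation back to a terminated ancestor. The argument is run separately for the two kinds of bound. For both theorems, the case of a single optimal solution is left to a working paper.

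Our proof does not follow the complete computations. Fix a node $P$ decomposed by the tighter algorithm, and let $c$ be its incumbent value at that moment. Keep only the ancestors of $P$ and the nodes whose lower bound is below $c$. The other nodes cannot generate or dominate a kept node, nor bring the incumbent below $c$. On the kept nodes, only the dominance test has any effect until $P$ is reached, and that test is common to both algorithms. Hence both decompose $P$.

Level sets at the *optimal* value are a classical tool for best-bound search [1, 2], also in the presence of dominance [4, 8]. The step taken here is to place the level at the *current incumbent*, separately for each node, which makes the tool work for every heuristic search function.

Section 2 gives the model and Section 3 the proof. Section 4 treats best-bound search for all optimal solutions, where tightening the lower bound also changes the search function. No result of [4] is used. We do not revisit its counterexamples, its special cases without consistency, or its Theorems 4.4 and 4.5 on best-bound search for a single solution.

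## 2. Branch-and-Bound Algorithm

The model is that of [4]. The partial problems of a minimization problem $P_0$ are the nodes of a finite tree with root $P_0$. Each node counts as its own ancestor and descendant. A node $P$ has an optimal value $f(P)$ and a set $O(P)$ of optimal solutions, with $f(P)=\infty$ and $O(P)=\emptyset$ when it is infeasible. If $P$ is not a leaf, then

$$f(P)=\min_{Q\text{ son of }P} f(Q),\qquad O(P)=\bigcup_{Q\text{ son of }P,\ f(Q)=f(P)} O(Q). \tag{2.1}$$

A node is *optimal* if $f(P)=f(P_0)<\infty$. Ancestors of optimal nodes are optimal.

An algorithm has a *lower bounding function* $g$, an *upper bounding function* $u$, and a set $\mathcal G$ of nodes that it solves directly. The set $\mathcal G$ contains all leaves and all descendants of its members. The bounds take values in $\mathbb R\cup\{\infty\}$ and satisfy

$$g\le f\le u \text{ everywhere},\qquad g=f=u\text{ on }\mathcal G, \tag{2.2}$$

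$$g(P)\le g(Q)\quad\text{if } Q \text{ is a son of } P. \tag{2.3}$$

A *dominance relation* is a partial order $D$ on the nodes. We say that $Q$ *dominates* $P$ if $QDP$ and $Q\ne P$. We use the following conditions from [4].

When all optimal solutions are sought:

- (D1) If $Q$ dominates $P$, then $f(Q)<f(P)$ or both values are infinite.
- (D2) If $Q$ dominates $P$, each descendant of $P$ is dominated by a descendant of $Q$. (This strict form is the one used in the proof of Lemma 4.2 of [4]. We need it only in Section 4.)

When a single optimal solution is sought:

- (D3) If $Q$ dominates $P$, then $f(Q)\le f(P)$.
- (D4) There is no cycle of generated nodes in which each node is a proper descendant of the next, or dominates the next and has the same $f$-value.

To handle both cases together, let $a\prec b$ mean $a<b$ when all optimal solutions are sought, and $a\le b$ when a single one is sought. In either case $a\le a'\prec b'\le b$ implies $a\prec b$. The relation $D$ is *consistent with* $g$ if

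$$g(Q)\prec g(P)\quad\text{whenever } Q\text{ dominates }P.$$

The algorithm maintains the set $\mathcal N$ of generated nodes, the set $\mathcal A$ of active nodes, and the incumbent value $z$. A node that fails a test is *terminated*, and control returns to Step 2.

1. *(Initialize)* Put $\mathcal N=\mathcal A=\{P_0\}$ and $z=\infty$.
2. *(Search)* Halt if $\mathcal A=\emptyset$. Otherwise select a node $P$, remove it from $\mathcal A$, and put $z\leftarrow\min\{z,u(P)\}$.
3. *(Test by $\mathcal G$)* Terminate $P$ if $P\in\mathcal G$.
4. *(Lower bound test)* Terminate $P$ if $z\prec g(P)$.
5. *(Dominance test)* Terminate $P$ if a node of $\mathcal N$ dominates it.
6. *(Decompose)* Add the sons of $P$ to $\mathcal N$ and $\mathcal A$, and return to Step 2.

Write $z(P)$ for the incumbent value just after the update at $P$. It is the least value of $u$ on the nodes selected up to and including $P$, so $z(P)\ge f(P_0)$.

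*Heuristic search* selects the active node that minimizes a fixed injective function $h$. Depth-first and breadth-first search are special cases [3]: rank the nodes first by decreasing or increasing depth. *Best-bound search* selects an active node that minimizes $g$. With a fixed order for breaking ties, it too is a heuristic search.

Solutions are stored in a set $\mathcal O$, initially empty.

- If a single solution is sought, $\mathcal O$ is replaced by one solution of value $u(P)$ whenever Step 2 strictly lowers $z$.
- If all are sought, $\mathcal O$ is updated when Step 3 terminates $P$. The set $O(P)$ replaces $\mathcal O$ if $f(P)$ is below the value of the stored solutions ($\infty$ if there are none), and is added to $\mathcal O$ if the values are equal. A stored optimal solution is thus never discarded.

For an algorithm $A$, let $T(A)$ be the number of decomposed nodes, and $B(A)$ the number decomposed before the last change of $\mathcal O$. If $P_0$ is infeasible, $\mathcal O$ never changes and we put $B(A)=0$.

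The following lemma is the standard correctness statement, proved here for completeness.

**Lemma 2.1.** Let $f(P_0)<\infty$.

(i) If all optimal solutions are sought, every optimal node with no proper ancestor in $\mathcal G$ is selected, and finally $\mathcal O=O(P_0)$.

(ii) If a single optimal solution is sought, finally $z=f(P_0)$.

**Proof.** (i) An optimal node passes the lower bound test because $g\le f(P_0)\le z$ there, and the dominance test by (D1). This gives the first claim. By (2.1), each $x\in O(P_0)$ is an optimal solution of every node on some path from the root to a leaf. It is stored at the first node of $\mathcal G$ on that path, after which $\mathcal O$ contains only optimal solutions.

(ii) If $z$ stays above $f(P_0)$, every generated optimal node passes Steps 3 and 4. It therefore has a generated optimal son, or a generated dominating node, which is optimal by (D3). Repeating this from the root produces a cycle which, read backwards, violates (D4). □

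## 3. Power of Bounding Functions under Heuristic Search

Let $A_1$ and $A_2$ have the same branching structure, the same $D$ and the same heuristic function $h$. Both seek all optimal solutions or both seek a single one. Subscripts indicate the algorithm. We say that $A_1$ is *tighter* than $A_2$ if

$$\mathcal G_1\supseteq\mathcal G_2,\qquad g_1\ge g_2,\qquad u_1\le u_2 .$$

Call a set of nodes *closed* if it contains the ancestors of its members. We first note that heuristic search can be restricted to a closed set.

**Lemma 3.1.** (i) Let $\mathcal L$ be closed. Suppose that $A_1$ and $A_2$ make the same first $j\ge0$ selections in $\mathcal L$, and agree on whether to decompose each of these nodes that has a son in $\mathcal L$. If one of them makes a further selection in $\mathcal L$, then so does the other, with the same node and the same set $\mathcal N\cap\mathcal L$.

(ii) Two nodes selected by both algorithms are selected in the same order.

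**Proof.** (i) A node outside $\mathcal L$ has no son in $\mathcal L$, so processing it changes neither $\mathcal N\cap\mathcal L$ nor $\mathcal A\cap\mathcal L$. These two sets are therefore the same for both algorithms. The next selection in $\mathcal L$ exists exactly when $\mathcal A\cap\mathcal L\neq\emptyset$, and it is the member of that set with least $h$.

(ii) Apply (i) repeatedly to the set $\mathcal L$ of ancestors of either node. Both algorithms decompose every member that has a son in $\mathcal L$. □

The next lemma is the heart of the proof.

**Lemma 3.2.** Let $A_1$ be tighter than $A_2$, and let $D$ be consistent with $g_1$. If $A_1$ decomposes $P$, then so does $A_2$, and $z_2(P)\ge z_1(P)$.

**Proof.** Put $c=z_1(P)$ and

$$\mathcal L=\{Q\mid g_1(Q)<c\}\ \cup\ \{\text{ancestors of }P\}.$$

This set is closed by (2.3). Since $P$ passes the lower bound test in $A_1$,

$$c\prec g_1(Q)\quad\text{holds for no }Q\in\mathcal L. \tag{3.1}$$

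If $R$ dominates some $Q\in\mathcal L$, then $g_1(R)\prec g_1(Q)$, so $g_1(R)<c$ by (3.1). Thus $\mathcal L$ contains every node that dominates one of its members.

Let $Q_1,\dots,Q_m=P$ be the nodes of $\mathcal L$ that $A_1$ selects up to $P$, in order. Then

$$u_2(Q)\ge u_1(Q)\ge c\quad\text{if } Q\notin\mathcal L\ \text{ or }\ Q\in\{Q_1,\dots,Q_m\}, \tag{3.2}$$

by $u_1\ge g_1$ in the first case and by the definition of $c$ in the second. Moreover, no $Q_j$ lies in $\mathcal G_1$, and hence none lies in $\mathcal G_2$. Indeed, either $Q_j$ is an ancestor of $P$ and $A_1$ decomposes it, or $g_1(Q_j)<c\le u_1(Q_j)$.

Now let $k\in\{1,2\}$, and suppose that the first $j$ selections of $A_k$ in $\mathcal L$ are $Q_1,\dots,Q_j$. By (3.2), $z_k(Q_j)\ge c$. By (3.1) and $g_k\le g_1$, the node $Q_j$ passes the lower bound test. So $A_k$ decomposes $Q_j$ exactly when no node of $\mathcal N\cap\mathcal L$ dominates it.

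This rule does not depend on $k$. By Lemma 3.1(i) and induction on $j$, algorithm $A_2$ also selects $Q_1,\dots,Q_m$ and decomposes the same ones as $A_1$. In particular it decomposes $P$, with $z_2(P)\ge c$. □

**Theorem 3.3.** Let $A_1$ and $A_2$ have the same branching structure, dominance relation $D$ and heuristic search function. Let both seek all optimal solutions, or both a single one. If $A_1$ is tighter than $A_2$ and $D$ is consistent with $g_1$, then

$$T(A_1)\le T(A_2)\qquad\text{and}\qquad B(A_1)\le B(A_2).$$

**Proof.** Lemma 3.2 gives the first inequality. For the second, assume $f(P_0)<\infty$, and let $A_1$ decompose $P$ before its last change of $\mathcal O$. Then $A_2$ decomposes $P$ too, and it suffices to show that $A_2$ changes $\mathcal O$ afterwards.

*A single solution.* Since $A_1$ later lowers its incumbent, $z_2(P)\ge z_1(P)>f(P_0)$. By Lemma 2.1(ii), $A_2$ later lowers its incumbent as well.

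*All solutions.* Some $x\in O(P_0)$ is first stored by $A_1$ after $P$. Let $Q\in\mathcal G_2\subseteq\mathcal G_1$ be the node at which $A_2$ first stores $x$, and let $R$ be the first node of $\mathcal G_1$ on the path from $P_0$ to $Q$. Then $R$ is optimal and $x\in O(Q)\subseteq O(R)$. By Lemma 2.1(i), $A_1$ selects $R$, and it holds $x$ from then on. So $R$ comes after $P$ in $A_1$. Algorithm $A_2$ also selects $R$, an ancestor of $Q$. By Lemma 3.1(ii) it selects $R$, and hence $Q$, after $P$. □

Taking $u_1=u_2$ gives Theorem 3.3 of [4]. Taking $g_1=g_2$ and $\mathcal G_1=\mathcal G_2$ gives Theorem 5.4 of [4]. Lemma 3.1(ii) corresponds to Proposition 4.3 of [3], which [4] quotes.

**Remark.** When all solutions of a feasible problem are sought, one may prefer to count an update of $\mathcal O$ as a change even if it adds only solutions already stored. The theorem remains true. The last update in $A_1$ then occurs after $P$, at an optimal node $R\in\mathcal G_1$. By Lemmas 2.1(i) and 3.1(ii), $A_2$ selects $R$ after $P$, and it updates $\mathcal O$ at an optimal descendant of $R$.

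## 4. Power of Lower Bounding Functions under Best-Bound Search

Theorem 3.3 covers the tightening of $u$ under best-bound search with a fixed order for ties. Tightening $g$ changes the search function and needs a separate argument. The following is Theorem 4.3 of [4]. The proof follows the plan used there, except that choosing an undominated node at the outset removes the repeated descent in its Lemma 4.2.

Call a node *free* if no node of the tree dominates it.

**Theorem 4.1.** Let $A_1$ and $A_2$ seek all optimal solutions, with the same branching structure and the same $D$ satisfying (D1) and (D2). Let $A_k$ use best-bound search based on $g_k$, with any rule for ties. If $\mathcal G_1\supseteq\mathcal G_2$, $g_1\ge g_2$ and $D$ is consistent with $g_1$, then

$$T(A_1)\le T(A_2)\qquad\text{and}\qquad B(A_1)\le B(A_2)+|\mathcal K|,$$

where $\mathcal K$ is the set of free nodes $P\notin\mathcal G_1$ with $g_1(P)=g_2(P)=f(P_0)$.

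**Proof.** By (2.3), $A_k$ selects nodes in nondecreasing order of $g_k$. By (D2), ancestors of free nodes are free. Hence

$$A_k\text{ decomposes every free }P\notin\mathcal G_k\text{ with }g_k(P)\le f(P_0), \tag{4.1}$$

since all ancestors of such a node pass all three tests.

Conversely, let $A_1$ decompose $P$, so that $P\notin\mathcal G_1$. We have $g_1(P)\le f(P_0)$. This is trivial if $f(P_0)=\infty$. Otherwise $A_1$ selects an optimal node of $\mathcal G_1$ by Lemma 2.1(i). That node sets $z=f(P_0)$ before any node with $g_1>f(P_0)$ is selected.

Also, $P$ is free. If not, some free node $Q$ dominates $P$, because $D$ is a partial order on a finite set. Then $g_1(Q)<g_1(P)\le f(P_0)\le f(Q)$, so $Q\notin\mathcal G_1$. By (4.1), $A_1$ selects $Q$, and it does so before $P$. Thus $P$ fails the dominance test, a contradiction.

By (4.1) with $k=2$, algorithm $A_2$ decomposes $P$, which proves the first inequality. For the second, assume $f(P_0)<\infty$. Either $P\in\mathcal K$ or $g_2(P)<f(P_0)$. In the latter case $A_2$ decomposes $P$ before selecting any optimal node of $\mathcal G_2$, and so before its last change of $\mathcal O$. Hence $B(A_1)\le T(A_1)\le B(A_2)+|\mathcal K|$. □

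## 5. Further Comments

The proof also recovers the inclusion of active sets that [4] carries through its induction. Under the hypotheses of Theorem 3.3, Lemma 3.2 shows that $A_2$ selects every node selected by $A_1$. A node $Q\ne P_0$ is active just before the selection of $P$ exactly when the father of $Q$ has been decomposed and $Q$ has not yet been selected. By Lemma 3.1(ii), if this holds in $A_1$, it holds in $A_2$. So the maximum size of $\mathcal A$, the measure of memory proposed in [4], does not increase either.

Neither consistency nor a common branching structure can simply be dropped. Consistency enters Section 3 only once, to keep dominating nodes inside $\mathcal L$, and Theorems 3.1 and 5.1 of [4] show that the conclusion can fail without it. If the branching decisions depend on the relaxation, a tighter relaxation can enlarge the tree exponentially, as Shah, Dey and Molinaro [7] show for full strong branching.
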